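\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\SOL}{SOL}
\DeclareMathOperator{\VI}{VI}
\DeclareMathOperator{\WHVI}{WHVI}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Degree formulas and sharp existence results for weakly homogeneous variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study weakly homogeneous variational inequalities whose recession complementarity problem may have nonzero solutions. Under sign conditions imposed only along those solutions, we compute the degree of the problem exactly. The resulting existence theorem needs neither copositivity, nor norm-coercivity of the natural map, nor feasibility of the origin. It contains both the theorem of Zheng and Huang and the main theorem of Gowda and Sossa, neither of which implies the other. It is sharp: when the formula gives zero, solvability can be destroyed by changing the map on a bounded set. For a copositive gradient leading term with semi-algebraic data, we show that the degree is one minus the Euler characteristic of an explicit set of zeros of the leading form. This second formula applies to remainders that point against $x$, and it holds for a generic second form with no coercivity assumption.
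\end{abstract}

\noindent{\bf Key words:} Weakly homogeneous map, variational inequality, copositivity, topological degree, Euler characteristic.

\noindent{\bf Mathematics Subject Classifications (2020):} 90C33, 47H11, 14P10

\section{Introduction}

Weakly homogeneous variational inequalities were introduced by Gowda and Sossa \cite{GS}. They include polynomial and tensor variational inequalities and complementarity problems; see, for example, \cite{G}. Let $C$ be a closed convex cone in a real Hilbert space $\HH$ of finite dimension $n$. A map $f:C\to\HH$ is \emph{weakly homogeneous of degree} $\gamma>0$ if $f=h+g$, where $h$ and $g$ are continuous, $h(tx)=t^\gamma h(x)$ for $t>0$, and $g(x)=o(\|x\|^\gamma)$ as $\|x\|\to\infty$. We call $h=f^\infty$ the leading term and $g$ the remainder. Note that
\begin{equation}\label{lim}
R_k^{-\gamma}f(x_k)\to h(y)\quad\text{whenever } x_k\in C,\ R_k\to\infty,\ x_k/R_k\to y .
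\end{equation}

For a nonempty closed convex set $K\subseteq C$, the problem $\WHVI(f,K)$ asks for $x\in K$ with $\ip{f(x)}{y-x}\ge0$ for all $y\in K$. We write $\VI(f,K)$ if $f$ is merely continuous, and $\SOL(f,K)$ for the solution set. The solutions are the zeros of the natural map $F^{nat}_K(x)=x-\Pi_K(x-F(x))$, where $\Pi_K$ is the projection onto $K$ and $F$ is a continuous extension of $f|_K$ to $\HH$. The recession cone of $K$ is denoted by $D=K^\infty$, and its dual cone by $D^*$. The map $h$ is \emph{copositive} on a set if $\ip{h(x)}{x}\ge0$ there.

The main theorem of \cite{GS} gives a nonempty, compact solution set when $\SOL(h,D)=\{0\}$ and the corresponding natural map has nonzero index at the origin. We call the unit vectors of $\SOL(h,D)$ \emph{resonant directions}. Such directions are allowed in the copositivity results of \cite{GS} and of Ma, Zheng and Huang \cite{MZH}, and in the following theorem.

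\begin{theorem}[Zheng and Huang \cite{ZH}]\label{ZH}
Suppose that $0\in K$ and that
\begin{itemize}
\item[\rm(a)] $h$ is copositive on $K$;
\item[\rm(b)] for all $x\in K$ of large norm, there is no $c>0$ with $-x=cg(x)$;
\item[\rm(c)] $\|F^{nat}_K(x)\|\to\infty$ as $\|x\|\to\infty$ in $K$, and $\|g(x)\|\le\|F^{nat}_K(x)\|$ for all $x\in K$ of large norm.
\end{itemize}
Then $\WHVI(f,K)$ has a nonempty, compact solution set.
\end{theorem}

Theorem \ref{ZH} and the theorem of Gowda and Sossa are shown in \cite{ZH} to be incomparable. The first, like other results proved by excluding exceptional families of elements \cite{IBK}, only reaches problems of degree one. The second allows any nonzero degree, but no resonance. Our aim is to remove both restrictions at once.

Theorem \ref{main} expresses the degree as $1-\iota(A)$, where $\iota(A)$ is an index computed from $h$ and $D$ on a set $A$ of directions in which the problem points inward. Theorem \ref{ZH} falls under the case $A=\emptyset$, and the theorem of Gowda and Sossa is the case without resonance. Theorem \ref{euler} keeps $0\in K$ and (a), takes $h$ to be a semi-algebraic gradient, and gives the degree as $1-\chi(S^-)$ for an explicit set $S^-$ of resonant directions. In Corollary \ref{angle}, conditions (b) and (c) are replaced by a single angle condition which admits the remainders forbidden by (b). In Corollary \ref{generic}, they are dropped for a generic second form. Each criterion is necessary and sufficient for the solvability of all problems with the given behavior at infinity.

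Several ideas come from earlier work. Counting inward boundary points goes back to Morse \cite{Mo}, and sign conditions at resonance to Landesman and Lazer \cite{LL}. Quittner \cite{Q} used degree theory for asymptotically linear variational inequalities on cones. For the relation between degrees of gradients and Euler characteristics of links at infinity, see Dutertre \cite{Du} and the references there. We have not found the two formulas above in the literature.

Section 2 contains a boundary theorem for the degree. The general existence result is proved in Section 3, and the Euler characteristic formula in Section 4. Section 5 gives comparisons and examples, and Section 6 concludes.

\section{A boundary theorem}

In this section $f$ need only be continuous on $K$. Let $N_K(x)$ be the normal cone of $K$ at $x\in K$, and put
\[
\rho(x)=\rho_f(x)=\dist(-f(x),N_K(x)).
\]
Then $\rho(x)=0$ exactly when $x\in\SOL(f,K)$. Since $\Pi_K$ is nonexpansive and $x=\Pi_K(x+\zeta)$ for $\zeta\in N_K(x)$, we have, for any map $p$,
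\begin{equation}\label{rho}
\rho_f(x)\ge\|F^{nat}_K(x)\|,\qquad \rho_{f+p}(x)\ge\rho_f(x)-\|p(x)\| .
\end{equation}

Let $U\subseteq\HH$ be open, with $Z=U\cap\SOL(f,K)$ compact. We write $\deg(f,K,U)$ for the Brouwer degree of $F_K^{nat}$ at $0$ over a bounded open set $\Omega$ with $Z\subseteq\Omega$ and $\cl\Omega\subseteq U$. We set $\deg(f,K)=\deg(f,K,\HH)$. The extension $F$ is immaterial, because all extensions give the same zeros. The choice $F(z)=f(\Pi_Kz)+z-\Pi_Kz$ gives
\begin{equation}\label{T}
F^{nat}_K=I-T\circ\Pi_K,\qquad T(x)=\Pi_K(x-f(x))\quad(x\in K).
\end{equation}
Thus the degree is the fixed point index of $T:K\to K$. The projection inequality gives
\begin{equation}\label{desc}
\ip{f(x)}{x-T(x)}\ge\|x-T(x)\|^2\qquad(x\in K).
\end{equation}
We use the following standard properties; see \cite[Section 2.1]{FP} and \cite[VII.5]{Do}.
\begin{itemize}
\item[(D1)] The degree depends on $U$ only through $Z$, is additive over disjoint open sets, and vanishes if $Z=\emptyset$.
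\item[(D2)] If $f_t$, $t\in[0,1]$, is a homotopy and $U\cap\bigcup_t\SOL(f_t,K)$ is compact, then $\deg(f_t,K,U)$ is constant. In particular, $f$ may be multiplied by a positive constant.
\item[(D3)] If $K$ is compact, then $\deg(f,K)=1$.
\item[(D4)] If $K'\subseteq K$ is closed and convex and $K'\cap U=K\cap U$, then $\deg(f,K',U)=\deg(f,K,U)$.
\end{itemize}
To see (D4), replace $f$ by $sf$ with $s>0$ small. The two natural maps then coincide near $Z$, since a local minimizer of the distance over a convex set is global.

Fix $a\in K$. We call $(x,\lambda)\in K\times\RR$ an \emph{eigenpair} if $\lambda(x-a)-f(x)\in N_K(x)$. In that case
\begin{equation}\label{eig}
\ip{f(x)}{y-x}\ge\lambda\ip{x-a}{y-x}\quad(y\in K),\qquad \rho(x)\le|\lambda|\,\|x-a\| .
\end{equation}
The eigenpairs with $\lambda=0$ are the solutions. An unbounded sequence of eigenpairs with $\lambda<0$ is an exceptional family. The next theorem counts such points instead of excluding them.

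\begin{theorem}\label{bdry}
Let $B$ be a closed ball centered at $a$ whose interior contains $\SOL(f,K)$. Let $U$ be an open set such that
\begin{itemize}
\item[\rm(i)] every eigenpair with $x\in\partial B$ and $\lambda<0$ has $x\in U$;
\item[\rm(ii)] no eigenpair with $\lambda\ge0$ has $x\in\cl U$.
\end{itemize}
Then $\deg(f,K)=1-\deg(f-t(I-a),K\cap B,U)$ for every $t\ge0$.
\end{theorem}

\begin{proof}
Since $a\in K\cap\operatorname{int}B$, we have $N_{K\cap B}=N_K+N_B$. Hence $x\in K\cap B$ solves $\VI(f-t(I-a),K\cap B)$ if and only if
\begin{equation}\label{trunc}
(x,\lambda)\text{ is an eigenpair for some }\lambda\le t,\text{ with }\lambda=t\text{ if }x\notin\partial B .
\end{equation}
If such a point lies in $\cl U$, then $\lambda<0$ by (ii). So $x\in\partial B$, and $x\in U$ by (i). By (D2), it suffices to treat $t=0$.

A solution of $\VI(f,K\cap B)$ with $\lambda=0$ lies in $\SOL(f,K)$, which is contained in $V=\operatorname{int}B\setminus\cl U$. A solution with $\lambda<0$ lies in $U$. By (D1) and (D3),
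\[
1=\deg(f,K\cap B,V)+\deg(f,K\cap B,U).
\]
The first term is $\deg(f,K)$, by (D4) and (D1).
\end{proof}

For the sharpness statements we need a constrained form of Hopf's extension theorem. The classical theorem says that a map from a convex body in $\RR^m$ to $\RR^m$, with no boundary zeros and of degree zero, agrees on the boundary with a map that has no zeros at all \cite[Chapter 5]{Hi}. For $m=1$ this is elementary.

\begin{lemma}\label{hopf}
If $\SOL(f,K)$ is bounded and $\deg(f,K)=0$, then there is a continuous, compactly supported $p:\HH\to\HH$ with $\SOL(f+p,K)=\emptyset$.
\end{lemma}

\begin{proof}
After a translation, $0$ lies in the relative interior $\ri K$. Let $V=\operatorname{span}K$; by (D3), $V\ne\{0\}$. Choose $R>0$ larger than the norm of every solution, and put
\[
Q=\{x\in K:\|x\|\le R\},\qquad Y=\{x\in K:R\le\|x\|\le R+1\}.
\]
By \eqref{desc} and compactness, there is $\varepsilon\in(0,1)$ with $\ip{f(x)}{x-(1-s)T(x)}>0$ for all $x\in Y$ and $s\in[0,\varepsilon]$. The maps $I-(1-s)T\circ\Pi_K$ have all their zeros in $K$, so they have none of norm $R$. By \eqref{T}, their degree on $\{\|z\|<R\}$ is zero.

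The map $(1-\varepsilon)T$ takes values in $\ri K\subseteq V$. By the reduction and excision properties of the Brouwer degree, $w=I-(1-\varepsilon)T:Q\to V$ has no zeros on the relative boundary of $Q$ and has degree zero. Let $\tilde w:Q\to V\setminus\{0\}$ be continuous and equal to $w$ on that boundary. Define $\tilde f$ on $K$ by $\tilde f=\tilde w$ on $Q$, by $\tilde f=(1-s)w+sf$ where $\|x\|=R+s$ with $s\in[0,1]$, and by $\tilde f=f$ elsewhere.

No point of $\ri Q$ solves $\VI(\tilde f,K)$, since $\tilde f(x)\in V\setminus\{0\}$ there. On $Y$ and on the relative boundary of $Q$ we have $\ip{\tilde f(x)}{w(x)}>0$ and $x-w(x)\in K$, so these points are not solutions. The remaining points are not solutions because $\tilde f=f$ there. Let $p$ be a compactly supported continuous extension of $\tilde f-f$.
\end{proof}

\section{An existence result}

From now on $f=h+g$ is weakly homogeneous of degree $\gamma>0$. Put $\mu(u)=\ip{h(u)}{u}$ and
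\[
E=\{u\in D:\|u\|=1,\ h(u)-\mu(u)u\in D^*\},\qquad S=\{u\in E:\mu(u)=0\}.
\]
The compact set $E$ consists of the unit eigenvectors of $h$ on $D$, and $S$ is the set of resonant directions.

A property holds \emph{along} a unit vector $u$ if it holds for all $x\in K$ with $\|x\|$ large enough and $x/\|x\|$ close enough to $u$. Fix $a\in K$, and consider the inequality
\begin{equation}\label{test}
\|x-a\|\,\ip{f(x)}{y-x}<\rho(x)\,|\ip{x-a}{y-x}| .
\end{equation}
We call $u\in S$ \emph{outward} if, along $u$, each $x$ admits a point $y\in K$ satisfying \eqref{test} and $\ip{x-a}{y-x}\le0$. We call $u$ \emph{inward} if the same holds with $\ip{x-a}{y-x}\ge0$. For instance, the choice $y=a$ shows that $u$ is outward if
\begin{equation}\label{out}
\ip{f(x)}{x-a}>-\rho(x)\|x-a\|
\end{equation}
along $u$. If $K$ is a cone and $a=0$, the choice $y=2x$ shows that $u$ is inward if $\ip{f(x)}{x}<\rho(x)\|x\|$ along $u$. By \eqref{rho}, it is enough to check these inequalities with $\|F_K^{nat}(x)\|$, or with $0$, in place of $\rho(x)$.

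Next we define the index. Let $A\subseteq E$ be such that $A$ and $E\setminus A$ are compact and $\mu\le0$ on $A$. Take $0<\eta<\dist(A,E\setminus A)$ and put
\[
U_A=\{sv:\ \tfrac12<s<2,\ \|v\|=1,\ \dist(v,A)<\eta\}.
\]
Let $B_1$ be the closed unit ball. The solutions of $\VI(h-I,D\cap B_1)$ in $\cl U_A$ are exactly the points of $A$. Indeed, by \eqref{trunc}, points of $A$ are solutions, and a solution $sv\in\cl U_A$ satisfies $v\in E$ and $\lambda=s^{\gamma-1}\mu(v)$. Then $v\in A$, so $\lambda\le0$ and $s=1$. We may therefore define
\[
\iota(A)=\deg(h-I,D\cap B_1,U_A).
\]
This integer depends only on $h$, $D$ and $A$. It is additive in $A$, and $\iota(\emptyset)=0$.

\begin{theorem}\label{main}
Let $K\subseteq C$ be closed and convex, let $a\in K$, and let $f$ be weakly homogeneous of positive degree. Suppose that $E$ is the disjoint union of compact, possibly empty, sets $A$ and $A'$ such that
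\begin{itemize}
\item[\rm(i)] $\mu\le0$ on $A$, and every $u\in A\cap S$ is inward;
\item[\rm(ii)] $\mu\ge0$ on $A'$, and every $u\in A'\cap S$ is outward.
\end{itemize}
Then $\SOL(f,K)$ is compact and
\[
\deg(f,K)=1-\iota(A).
\]
If $\iota(A)\ne1$, then $\WHVI(f,K)$ has a nonempty, compact solution set. If $\iota(A)=1$, then some continuous map that agrees with $f$ outside a bounded set, and so satisfies the same hypotheses, has no solution.
\end{theorem}

\begin{proof}
First, we locate the large eigenpairs. Let $(x_k,\lambda_k)$ be eigenpairs with $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to u$. Then $u\in D$. Put $\tau_k=\lambda_k\|x_k\|^{1-\gamma}$. Taking $y=a$ in \eqref{eig} and using \eqref{lim}, we get $\liminf\tau_k\ge\mu(u)$. Taking $y=x_k+w$ with $w\in D$, we get
\[
\ip{f(x_k)}{w}\ge\lambda_k\ip{x_k-a}{w}.
\]
For $w=u$ this gives $\limsup\tau_k\le\mu(u)$, so $\tau_k\to\mu(u)$. For general $w$ it then gives $h(u)-\mu(u)u\in D^*$. Thus $u\in E$. We claim that
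\begin{equation}\label{claim}
u\in A'\ \text{ if all }\lambda_k\ge0,\qquad u\in A\ \text{ if all }\lambda_k\le0 .
\end{equation}
Suppose that all $\lambda_k\ge0$ and $u\in A$. Then $\mu(u)=0$, so $u$ is inward. For large $k$, the point $x=x_k$ admits $y\in K$ satisfying \eqref{test} and $\lambda_k\ip{x-a}{y-x}\ge0$. But \eqref{eig} gives
\[
\|x-a\|\ip{f(x)}{y-x}\ge|\lambda_k|\,\|x-a\|\,|\ip{x-a}{y-x}|\ge\rho(x)|\ip{x-a}{y-x}|,
\]
a contradiction. The same computation excludes $u\in A'$ when all $\lambda_k\le0$. This proves \eqref{claim}. Since $A\cap A'=\emptyset$, the case $\lambda_k=0$ shows that the closed set $\SOL(f,K)$ is bounded.

Second, we apply Theorem \ref{bdry} with $B=a+RB_1$ and $U=a+RU_A$. Its hypotheses hold for all large $R$. Indeed, if its condition (i) failed for a sequence $R\to\infty$, we would obtain eigenpairs with $\lambda_k<0$ and a limiting direction at distance at least $\eta$ from $A$. If its condition (ii) failed, we would obtain eigenpairs with $\lambda_k\ge0$ and a limiting direction within distance $\eta$ of $A$, hence outside $A'$. Both contradict \eqref{claim}. Take $t=R^{\gamma-1}$ and substitute $x=a+Rz$. Since positive factors do not affect the degree, we obtain
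\[
\deg(f,K)=1-\deg(f_R-I,K_R,U_A),
\]
where $f_R(z)=R^{-\gamma}f(a+Rz)$ and $K_R=R^{-1}(K-a)\cap B_1$.

Third, we let $R\to\infty$. The compact convex sets $K_R$ decrease to $D\cap B_1$, so $\Pi_{K_R}\to\Pi_{D\cap B_1}$ uniformly on bounded sets. By \eqref{lim}, also $f_R\circ\Pi_{K_R}\to h\circ\Pi_{D\cap B_1}$ uniformly on bounded sets. Hence the natural maps formed with the extensions $f_R\circ\Pi_{K_R}-I$ converge uniformly on $\cl U_A$ to a natural map of $\VI(h-I,D\cap B_1)$. The limit has no zero on $\partial U_A$. Therefore $\deg(f_R-I,K_R,U_A)=\iota(A)$ for large $R$, which proves the formula.

The last two assertions follow from (D1) and Lemma \ref{hopf}.
\end{proof}

The case $A=\emptyset$ already strengthens Theorem \ref{ZH}.

\begin{corollary}\label{one}
Suppose that $h$ is copositive on $D$ and that, for some $a\in K$, inequality \eqref{out} holds along every $u\in S$. Then $\SOL(f,K)$ is nonempty and compact, and $\deg(f,K)=1$. These hypotheses hold under those of Theorem \ref{ZH}.
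\end{corollary}

\begin{proof}
Apply Theorem \ref{main} with $A=\emptyset$. Under the hypotheses of Theorem \ref{ZH} we have $D\subseteq K$, so $h$ is copositive on $D$. Take $a=0$, and let $x\in K$ have large norm. If $g(x)\ne0$, then (a), (b), (c) and \eqref{rho} give
\[
\ip{f(x)}{x}\ge\ip{g(x)}{x}>-\|g(x)\|\,\|x\|\ge-\rho(x)\|x\| .
\]
If $g(x)=0$, then $\ip{f(x)}{x}\ge0>-\rho(x)\|x\|$ by (a) and (c).
\end{proof}

A nonzero degree also gives solvability of perturbed problems and of equations. The last assertion below uses the $Z$-property, as in \cite{GS,ZH}.

\begin{corollary}\label{stab}
Suppose that $\SOL(f,K)$ is compact and $\deg(f,K)\ne0$. If $p$ is continuous and $\|p(x)\|<\rho(x)$ for all $x\in K$ of large norm, then $\SOL(f+p,K)$ is nonempty and compact. In particular, this holds for every constant $p$ if $F_K^{nat}$ is norm-coercive on $K$. If in addition $K=C$, and $\ip{f(x)}{y}\le0$ for all orthogonal $x\in C$ and $y\in C^*$, then $f(x)=q$ has a solution in $C$ for every $q\in C$.
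\end{corollary}

\begin{proof}
By \eqref{rho}, the solutions for $f+tp$, $t\in[0,1]$, are uniformly bounded, so (D2) applies. For the last assertion, take $x\in\SOL(f-q,C)$ and $y=f(x)-q$. Then $y\in C^*$ and $\ip{x}{y}=0$, so $\|y\|^2=\ip{f(x)}{y}-\ip{q}{y}\le0$.
\end{proof}

At a nondegenerate resonant direction, the index is the sign of a determinant, as is usual for local indices of variational inequalities \cite{SOA}.

\begin{proposition}\label{det}
Let $D$ be polyhedral and let $u\in S$ lie in the relative interior of the face $G$. Put $L=\operatorname{span}G\cap u^\perp$. Suppose that $-h(u)\in\ri N_D(u)$, that $h$ extends to a $C^1$ map near $u$, and that $J=\Pi_Lh'(u)|_L$ is nonsingular. Then $u$ is isolated in $E$ and $\iota(\{u\})=\sgn\det J$, where $\det J=1$ if $L=\{0\}$.
\end{proposition}

\begin{proof}
Let $P$ be the projection onto $\operatorname{span}G$. The point $2u-h(u)$ lies in the open set $\ri G+\ri N_D(u)$, on which $\Pi_D=P$. Near this point, $\Pi_{D\cap B_1}(z)=Pz/\|Pz\|$. Hence the natural map $x-\Pi_{D\cap B_1}(2x-h(x))$ is $C^1$ near $u$, with derivative $I-\Pi_L+\frac12\Pi_Lh'(u)$ at $u$. This operator is block triangular for $L\oplus L^\perp$, with determinant $\det(J/2)$. So $u$ is an isolated zero of index $\sgn\det J$. By \eqref{trunc}, all points of $E$ near $u$ are zeros, so $u$ is isolated in $E$.
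\end{proof}

\section{An Euler characteristic criterion}

We now return to the setting $0\in K$ and (a) of Theorem \ref{ZH}, and compute the degree explicitly for symmetric leading terms. The resonant set may be singular, and the sign of $\ip{g(x)}{x}$ may change along one of its components. Throughout this section we assume:
\begin{itemize}
\item[(H)] $K$ is semi-algebraic and contains $0$; $\gamma$ is rational; and $h=\nabla\phi$ is copositive on $K$, where $\phi:\HH\to\RR$ is $C^1$, semi-algebraic and positively homogeneous of degree $\gamma+1$.
\end{itemize}
This covers every symmetric tensor that is copositive on $K$. The remainder $g$ need not be semi-algebraic or a gradient. By Euler's identity, $\phi\ge0$ on $K\supseteq D$. The zeros of $\phi$ in $D$ minimize $\phi$ over $D$, so
\[
S=\{u\in D:\|u\|=1,\ \phi(u)=0\}.
\]
We take $a=0$, and we write $\chi$ for the Euler characteristic, with $\chi(\emptyset)=0$.

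\begin{theorem}\label{euler}
Assume {\rm(H)}. Let $\psi:\HH\to\RR$ be $C^1$, semi-algebraic and positively homogeneous of rational degree $\beta\in[1,\gamma+1)$. Suppose that each $u\in S$ satisfies one of the following, with constants $c,\theta\in(0,1)$ that may depend on $u$:
\begin{itemize}
\item[\rm(E1)] $\psi(u)\ne0$, and $\sgn\psi(u)\,\ip{g(x)}{x}>c\|g(x)\|\,\|x\|$ along $u$;
\item[\rm(E2)] $\|x\|\rho(x)\ge c$ and $\|g(x)-\nabla\psi(x)\|\le\theta\rho(x)$ along $u$.
\end{itemize}
Put $S^-=\{u\in S:\psi(u)\le0\}$. Then $\SOL(f,K)$ is compact and
\[
\deg(f,K)=1-\chi(S^-).
\]
If $\chi(S^-)\ne1$, then $\WHVI(f,K)$ has a nonempty, compact solution set. If $\chi(S^-)=1$, then some continuous map that agrees with $f$ outside a bounded set has no solution.
\end{theorem}

The first part of (E2) is much weaker than norm-coercivity of the natural map. The second part exempts the whole term $\nabla\psi$ from a bound of type (c). There is no counterpart of (b).

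We use standard semi-algebraic geometry \cite{BCR}, including curve selection at infinity in the following form. Suppose that a semi-algebraic set contains points $(x_k,\xi_k)$ with $\|x_k\|\to\infty$. Then it contains a $C^1$ semi-algebraic curve $(x(t),\xi(t))$, defined for large $t$, with $\|x(t)\|=t$. If a given semi-algebraic function tends to $0$ along the sequence, the curve can be chosen so that it also does along the curve.

A semi-algebraic function $\omega(t)$ that is not eventually zero satisfies $\omega(t)\sim c_0t^m$ and $t\omega'(t)/\omega(t)\to m$, for some $c_0\ne0$ and $m\in\mathbb{Q}$. Consequently, such a curve in $K$ satisfies
\begin{equation}\label{curve}
x'(t)-x(t)/t\to0,\qquad \ip{\zeta}{x'(t)}=0\quad\text{for }\zeta\in N_K(x(t)).
\end{equation}
The second relation holds because $s\mapsto\ip{\zeta}{x(s)}$ is maximal at $s=t$.

Our first lemma is a constrained version, at infinity, of the Bochnak--{\L}ojasiewicz inequality \cite{BL}.

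\begin{lemma}\label{tame}
Assume {\rm(H)}. Let $x_k\in K$ and $0\ne v_k\in\nabla\phi(x_k)+N_K(x_k)$, with $\|x_k\|\to\infty$ and $v_k=o(\|x_k\|^\gamma)$. Then $\ip{v_k}{x_k}=o(\|v_k\|\,\|x_k\|)$.
\end{lemma}

\begin{proof}
Since $0\in K$, every $v\in\nabla\phi(x)+N_K(x)$ satisfies
\begin{equation}\label{vx}
\ip{v}{x}\ge(\gamma+1)\phi(x)\ge0 .
\end{equation}
If the lemma fails, curve selection gives $c>0$ and a curve $(x(t),v(t))$ of such pairs with $v=o(t^\gamma)$ and $\ip{v}{x}>c\|v\|t$. Put $\omega(t)=\phi(x(t))$. By \eqref{curve},
\[
t\omega'(t)=t\ip{v}{x'}=\ip{v}{x}+o(\|v\|t)=(1+o(1))\ip{v}{x}>0
\]
for large $t$. Thus $\omega$ is eventually positive, say $\omega\sim c_0t^m$. By \eqref{vx}, $m=\lim t\omega'/\omega\ge\gamma+1$. But \eqref{vx} also gives $\omega\le\|v\|t=o(t^{\gamma+1})$, a contradiction.
\end{proof}

The next two lemmas are classical in nature. We prove them in the form needed.

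\begin{lemma}\label{PH}
Let $Q$ be nonempty, compact, convex and semi-algebraic. Let $W$ be a $C^1$ semi-algebraic function on $\HH$ with no zero in $\SOL(\nabla W,Q)$. Then
\[
\deg(\nabla W,Q,\{W<0\})=\chi(Q\cap\{W\le0\}).
\]
\end{lemma}

\begin{proof}
Put $X=Q\cap\{W\le0\}$ and $T(x)=\Pi_Q(x-\nabla W(x))$. The maps $T_s=(1-s)I+sT$, $s\in(0,1]$, send $Q$ to $Q$ and have the same fixed points as $T$. By \eqref{desc},
\[
W(T_sx)\le W(x)-s\|x-T(x)\|^2+o(s)
\]
uniformly on $Q$. There is $\delta>0$ such that $\|x-T(x)\|\ge\delta$ on $Q\cap\{-\delta\le W\le0\}$. Hence $T_s(X)\subseteq Q\cap\{W<0\}$ for all small $s>0$.

For such $s$, the map $T_s:X\to X$ is homotopic to the identity. Since $X$ is triangulable, the Lefschetz--Hopf theorem \cite[VII.6]{Do} shows that its fixed point index is $\chi(X)$. Its fixed points lie in $Q\cap\{W<0\}$, which is open in both $X$ and $Q$. So $\chi(X)$ is also the index of $T_s:Q\to Q$ over that set. Deforming $s$ to $1$ and using \eqref{T} completes the proof.
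\end{proof}

\begin{lemma}\label{nest}
Let $(X_t)_{t\ge t_0}$ be a decreasing semi-algebraic family of compact sets. Then $\chi(X_t)=\chi(\bigcap_sX_s)$ for all large $t$.
\end{lemma}

\begin{proof}
By Hardt's triviality theorem \cite[Theorem 9.3.2]{BCR}, there are $t_1$ and homeomorphisms $\sigma_t:X_{t_1}\to X_t$, $t\ge t_1$, jointly continuous and with $\sigma_{t_1}$ the identity. As a map into $X_{t_1}$, each $\sigma_t$ is homotopic to the identity. So each inclusion $X_t\subseteq X_{t_1}$ is a homotopy equivalence. By the continuity of \v{C}ech cohomology, the compact semi-algebraic set $\bigcap_sX_s$ has the same cohomology as $X_{t_1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{euler}]
Put $\Phi=\phi+\psi$ and $f_t=\nabla\phi+(1-t)g+t\nabla\psi$ for $t\in[0,1]$, and write $\rho_t=\rho_{f_t}$.

\emph{Step 1: deformation to $\nabla\Phi$.} We show that, for some $c_1>0$ and all $x\in K$ of large norm,
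\begin{equation}\label{step1}
\rho_t(x)>0\quad(0\le t\le1),\qquad \|x\|\rho_1(x)\ge c_1 .
\end{equation}
By compactness, it suffices to consider $x_k\in K$ with $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to u\in D$, together with arbitrary $t_k\in[0,1]$.

If $u\notin S$, then $\phi(u)>0$. Since $0\in K$,
\[
\|x_k\|\rho_{t_k}(x_k)\ge\ip{f_{t_k}(x_k)}{x_k}\to\infty .
\]
If $u$ satisfies (E2), then \eqref{rho} gives $\rho_{t_k}(x_k)\ge(1-\theta)\rho(x_k)\ge(1-\theta)c/\|x_k\|$ for large $k$.

Suppose that $u$ satisfies (E1). Since $\ip{\nabla\psi(u)}{u}=\beta\psi(u)$, the inequality in (E1) also holds for $\nabla\psi$ after decreasing $c$. By the triangle inequality, $w_k=(1-t_k)g(x_k)+t_k\nabla\psi(x_k)$ then satisfies
\[
|\ip{w_k}{x_k}|>c\|w_k\|\,\|x_k\|
\]
for large $k$. In particular $w_k\ne0$. We claim that $\rho_{t_k}(x_k)\ge\frac c2\|w_k\|$ for large $k$. Otherwise, along a subsequence, there are $v_k\in\nabla\phi(x_k)+N_K(x_k)$ with $\|v_k+w_k\|<\frac c2\|w_k\|$. Then $0<\|v_k\|\le2\|w_k\|=o(\|x_k\|^\gamma)$ and
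\[
|\ip{v_k}{x_k}|\ge\tfrac c2\|w_k\|\,\|x_k\|\ge\tfrac c4\|v_k\|\,\|x_k\|,
\]
contrary to Lemma \ref{tame}. This proves the claim. When $t_k=1$, we have $\|w_k\|\sim\|\nabla\psi(u)\|\,\|x_k\|^{\beta-1}$, which is bounded away from zero.

Thus \eqref{step1} holds. It follows that $\SOL(f,K)$ is compact and, by (D2), that $\deg(f,K)=\deg(\nabla\Phi,K)$.

\emph{Step 2: signs of eigenvalues.} There is $R_0>0$ such that every eigenpair $(x,\lambda)$ of $\nabla\Phi$ on $K$ with $\|x\|\ge R_0$ satisfies
\begin{equation}\label{sign}
\lambda\,\Phi(x)>0 .
\end{equation}
Otherwise there is a curve of eigenpairs with $\|x(t)\|=t$ and $\lambda(t)\Phi(x(t))\le0$. By \eqref{eig} and \eqref{step1}, $|\lambda(t)|t\ge c_1/t$, so $\lambda(t)$ has a constant sign $\epsilon$ for large $t$. By \eqref{curve},
\[
\epsilon\frac{d}{dt}\Phi(x(t))=\epsilon\lambda(t)\ip{x(t)}{x'(t)}=|\lambda(t)|t\ge\frac{c_1}{t}.
\]
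Hence $\epsilon\Phi(x(t))\to+\infty$, a contradiction.

\emph{Step 3: reduction to a sphere.} Fix $R>2R_0$, and put
\[
Q=K\cap RB_1,\qquad U=\{x:\|x\|>R/2,\ \Phi(x)<0\},\qquad W_t(x)=\Phi(x)+\tfrac t2(R^2-\|x\|^2).
\]
By \eqref{sign}, Theorem \ref{bdry} applies and gives $\deg(\nabla\Phi,K)=1-\deg(\nabla W_t,Q,U)$ for all $t\ge0$. The compact sets $X_t=Q\cap\{W_t\le0\}$ decrease to
\[
L_R=\{x\in K:\|x\|=R,\ \Phi(x)\le0\}.
\]
For large $t$, they lie in $\{\|x\|>R/2,\ \Phi\le0\}$. Let $x$ be a solution of $\VI(\nabla W_t,Q)$ in $X_t\cup U$. By \eqref{trunc} and \eqref{sign}, it belongs to an eigenpair with $\lambda<0$, and $\Phi(x)<0$. Hence $\|x\|=R$, $W_t(x)=\Phi(x)<0$ and $x\in U$. So $W_t$ vanishes at no solution, and the open sets $U$ and $\{W_t<0\}$ contain the same solutions. By (D1) and Lemmas \ref{PH} and \ref{nest},
\[
\deg(f,K)=1-\chi(L_R).
\]

\emph{Step 4: passage to the resonant set.} We have
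\[
R^{-1}L_R=\{u\in R^{-1}K:\ \|u\|=1,\ \phi(u)+R^{\beta-\gamma-1}\psi(u)\le0\}.
\]
Since $0\in K$, the sets $R^{-1}K$ decrease to $D$. Since $\phi\ge0$ on $R^{-1}K$, we have $\psi\le0$ on $R^{-1}L_R$. As $\beta<\gamma+1$, it follows that the sets $R^{-1}L_R$ decrease as $R$ grows, and that their intersection is $S^-$. Lemma \ref{nest} gives $\chi(L_R)=\chi(S^-)$ for large $R$. This proves the formula, and the last two assertions follow from (D1) and Lemma \ref{hopf}.
\end{proof}

The first consequence has no hypothesis on the natural map, and no size restriction on the remainder beyond weak homogeneity.

\begin{corollary}\label{angle}
Assume {\rm(H)}. Suppose that for each $u\in S$ there are $c>0$ and a sign $\epsilon(u)\in\{1,-1\}$ such that $\epsilon(u)\ip{g(x)}{x}>c\|g(x)\|\,\|x\|$ along $u$. Then the conclusions of Theorem \ref{euler} hold with $S^-=\{u\in S:\epsilon(u)=-1\}$.
\end{corollary}

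\begin{proof}
The function $\epsilon$ is locally constant on the compact set $S$, so some polynomial $P$ has sign $\epsilon$ on $S$. Take a rational $\beta\in(1,\gamma+1)$ and put $\psi(x)=\|x\|^\beta P(x/\|x\|)$, $\psi(0)=0$. Then (E1) holds at every $u\in S$.
\end{proof}

The second consequence shows that (E2) holds generically. The dimension count is the usual one for the set of values at which a semi-algebraic map fails to be proper; compare \cite{J}.

\begin{corollary}\label{generic}
Let $K$ and $\phi$ satisfy {\rm(H)}. Let $\beta\in[1,\gamma+1)$ be an integer, and let $\mathcal P$ be the space of homogeneous polynomials of degree $\beta$. There is a closed semi-algebraic set $\mathcal Z\subset\mathcal P$ of positive codimension with the following property. For every $\psi\in\mathcal P\setminus\mathcal Z$ and every continuous $p$ with $p(x)=o(\|x\|^{\beta-1})$, the conclusions of Theorem \ref{euler} hold for $f=\nabla\phi+\nabla\psi+p$.
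\end{corollary}

\begin{proof}
For $x\ne0$ and $w\in\HH$, put $e=x/\|x\|$ and
\[
\ell_{x,w}(z)=\|x\|^{1-\beta}\ip{e}{z}^{\beta-1}\ip{w-\tfrac{\beta-1}{\beta}\ip{w}{e}e}{z}.
\]
Then $\ell_{x,w}\in\mathcal P$ and $\nabla\ell_{x,w}(x)=w$, and the coefficients of $\ell_{x,w}$ are $O(\|w\|\,\|x\|^{1-\beta})$. In particular, the linear map $\psi\mapsto\nabla\psi(x)$ from $\mathcal P$ to $\HH$ is onto. Consider the semi-algebraic set
\[
\Gamma=\{(x,\psi)\in K\times\mathcal P:\ \|x\|\ge1,\ -\nabla\phi(x)-\nabla\psi(x)\in N_K(x)\}.
\]
The graph of $N_K$ has dimension $n$, because $(x,\zeta)\mapsto x+\zeta$ maps it bijectively onto $\HH$. The map $(x,\psi)\mapsto(x,-\nabla\phi(x)-\nabla\psi(x))$ sends $\Gamma$ into this graph, with fibers of dimension $\dim\mathcal P-n$. Hence $\dim\Gamma\le\dim\mathcal P$.

Let $\Gamma'=\{(x/\|x\|^2,\psi):(x,\psi)\in\Gamma\}$ and $\mathcal Z=\{\psi:(0,\psi)\in\cl\Gamma'\}$. Since $\{0\}\times\mathcal Z\subseteq\cl\Gamma'\setminus\Gamma'$, we have $\dim\mathcal Z<\dim\mathcal P$ by \cite[Proposition 2.8.13]{BCR}.

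Suppose that $\rho_{\nabla\phi+\nabla\psi}(x_k)=o(\|x_k\|^{\beta-1})$ for some $x_k\in K$ with $\|x_k\|\to\infty$. Then there are $w_k=o(\|x_k\|^{\beta-1})$ with $(x_k,\psi+\ell_{x_k,w_k})\in\Gamma$. Since $\ell_{x_k,w_k}\to0$, we get $\psi\in\mathcal Z$. So if $\psi\notin\mathcal Z$, then \eqref{rho} gives $c>0$ such that $\rho_f(x)\ge c\|x\|^{\beta-1}$ for all $x\in K$ of large norm. Thus (E2) holds at every $u\in S$.
\end{proof}

For example, let $\mathcal A$ be a symmetric tensor of order $m\ge2$ that is copositive on a semi-algebraic closed convex set $K\ni0$. For all $q$ outside a closed semi-algebraic set of positive codimension,
\[
\deg(\mathcal Ax^{m-1}+q,K)=1-\chi\big(\{u\in K^\infty:\|u\|=1,\ \mathcal Au^m=0,\ \ip{q}{u}\le0\}\big).
\]
The familiar sufficient condition that $q$ lie in the interior of the dual of $\SOL(h,K^\infty)$ says that this set is empty.

\section{Some comparisons with related results}

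First, Theorem \ref{main} contains the main theorem of Gowda and Sossa \cite[Theorem 4.1]{GS}. If $\SOL(h,D)=\{0\}$, then $S=\emptyset$, and the hypotheses hold with $A=\{u\in E:\mu(u)<0\}$. Applying the theorem to both $(f,K)$ and $(h,D)$ gives
\[
\deg(f,K)=1-\iota(A)=\deg(h,D).
\]
The right-hand side is the index which they assume to be nonzero.

Second, Corollary \ref{one} contains Theorem \ref{ZH}. For weakly homogeneous maps it also contains the two results from \cite{FP} with which that theorem is compared in \cite{ZH}. If $\ip{f(x)}{x-a}\ge c\|x\|^\xi$ with $c>0$ for large $x\in K$, then \eqref{out} is immediate. If $K$ is a cone, $\ip{f(x)-f(0)}{x}\ge0$ on $K$, and the natural map is norm-coercive, then
\[
\ip{f(x)}{x}\ge-\|f(0)\|\,\|x\|>-\rho(x)\|x\|
\]
for large $x\in K$. In both cases \eqref{lim} shows that $h$ is copositive on $D$.

Each of these earlier results therefore requires $S=\emptyset$ or forces the degree to be one. The next three examples contain problems with $S\ne\emptyset$ and nonzero degree different from one. In these problems $\ip{f(x)}{x}$ decreases quadratically along a ray in $K$. So no vector $q$ satisfies $\ip{f(x)-q}{x}\ge0$ on $K$, and the copositivity of the whole map used in \cite{MZH} fails as well. In all three, $p$ is an arbitrary continuous map with $p(x)=o(\|x\|)$, and $e_i$ denotes the $i$th unit vector.

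\begin{example}
Let $K=\RR^n_+$ with $n\ge2$, let $M$ be any real matrix with nonzero diagonal entries, and let
\[
f_i(x)=x_i\sum_{j\ne i}x_j^2+(Mx)_i+p_i(x).
\]
Here $\phi=\frac12\sum_{i<j}x_i^2x_j^2$ and $S=\{e_1,\dots,e_n\}$. Corollary \ref{angle} applies with $\epsilon(e_i)=\sgn M_{ii}$, and gives
\[
\deg(f,K)=1-\#\{i:M_{ii}<0\}.
\]
Thus \emph{the problem is solvable for every $p$ if and only if the number of negative diagonal entries of $M$ is not one.}

For $M=-I$ and $p=0$, condition (b) fails at every nonzero point, and the degree is $1-n$. If the diagonal is positive, $M_{21}>0$ and $p=0$, then the inequality in (c) fails along the first axis, although the degree is one. If the whole remainder is replaced by $-e^{-\|x\|}(1,\dots,1)$, the natural map tends to zero along the axes, and Corollary \ref{angle} still gives degree $1-n$.
\end{example}

\begin{example}
Here the leading term is not a gradient and $0\notin K$. Let $K=\{x\in\RR_+^2:x_1+x_2\ge1\}$ and
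\[
f(x)=(x_2-x_1)(x_2,-x_1)+(x_1-3x_2,\ x_2-3x_1)+p(x).
\]
Then $D=\RR^2_+$, $\mu\equiv0$ and $E=S=\{e_1,e_2,u_0\}$, where $u_0=(1,1)/\sqrt2$. The function
\[
\ip{f(x)}{x}=x_1^2-6x_1x_2+x_2^2+o(\|x\|^2)
\]
is positive along $e_1$ and $e_2$, and negative along $u_0$. For any $a\in K$, the choices $y=x/2$ and $y=2x$ in \eqref{test} show that $e_1,e_2$ are outward and $u_0$ is inward. In Proposition \ref{det} we have $J=-\sqrt2$ at $u_0$, so $\iota(\{u_0\})=-1$. Theorem \ref{main} gives $\deg(f,K)=2$, and the problem is solvable for every $p$.
\end{example}

\begin{example}
Here the sign changes along a connected resonant set. Let $K=\RR^3_+$ and $f=\nabla\phi+\nabla\psi+p$, where
\[
\phi=x_1x_2x_3,\qquad \psi=2(x_1x_2+x_2x_3+x_3x_1)-\tfrac12\|x\|^2 .
\]
The set $S$ is the boundary of a spherical triangle, and $S^-$ consists of three disjoint arcs around its vertices. Condition (E1) holds where $\psi(u)\ne0$. Up to a permutation, a zero of $\psi$ in $S$ has the form $u=(u_1,u_2,0)$ with $u_1u_2>0$ and $u_1\ne u_2$. Along $u$, the first two coordinates of every normal vector vanish, so
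\[
\|x\|\rho(x)\ge|x_1f_1(x)-x_2f_2(x)|=(|u_1^2-u_2^2|+o(1))\|x\|^2 .
\]
Hence (E2) holds there. Theorem \ref{euler} gives $\deg(f,K)=-2$, and the problem is solvable for every $p$.
\end{example}

Last, neither the gradient structure nor the condition $0\in K$ can be dropped from Theorem \ref{euler}.

\begin{example}
Let $g=(-1,-1)$ and $\psi=-x_1-x_2$. In both cases below $h$ is copositive on $K$, $S=S^-=\{e_1,e_2\}$, and (E1) holds. The formula would therefore give degree $-1$.

If $K=\RR^2_+$ and $h(x)=(x_2,0)$, then $f_2\equiv-1$, and there is no solution.

If $K=\{x:x_1\ge0,\ x_2\ge1\}$ and $h=\nabla(x_1^2x_2)$, then $f=(2x_1x_2-1,\ x_1^2-1)$. A solution would have $f_2\ge0$, hence $x_1\ge1$ and $f_1=0$. This is impossible when $x_2\ge1$.
\end{example}

\section{Conclusions}

We obtained two exact formulas for the degree of a weakly homogeneous variational inequality in the presence of resonance. The first holds on arbitrary closed convex sets and contains the theorems of Zheng and Huang and of Gowda and Sossa. The second reduces solvability for copositive symmetric leading terms to the Euler characteristic of a semi-algebraic set, and its hypotheses hold for a generic second form. Neither criterion can be weakened using only the behavior of the map at infinity. The results do not cover a non-gradient leading term when inward and outward behavior both occur on one component of $E$. It would be of interest to find an explicit formula in that case.

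\end{document}
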